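# Higher-order Convexity and Sharp Bounds with Given Marginals and Covariance: Almost Linear Time for Polynomially Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $m\times n$ transportation problem, with or without a prescribed covariance, when the $(k,l)$-order divided differences of the cost array have one sign. The case $k=l=1$ is that of Monge and inverse Monge arrays. Suppose that the costs, support points and marginals are integers bounded by a polynomial in $m+n$, and that entries are read on demand. For every fixed $k,l\ge1$ and $\varepsilon>0$ we find an exact optimum deterministically in $O((m+n)^{1+\varepsilon})$ operations. The same holds with the covariance constraint unless $k=l=1$. In each remaining case all entries may have to be read. The proof rests on a covering theorem for the small entries of nonnegative higher-order convex arrays. For a fixed number $d$ of variables with $n$ values each, polynomially bounded costs and integer supports, and the same sign condition on one pair of variables, $O(n^{d-1+\varepsilon})$ entries give the optimum to inverse polynomial accuracy. The exponent $d-1$ cannot be lowered.

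**Keywords:** transportation problem, higher-order convexity, Monge arrays, given marginals and covariances, partially known arrays.

## 1 Introduction

This paper is about the best bounds on an expectation that follow from the marginal distributions and the covariances of discrete random variables.

Let $Y$ and $Z$ have supports $y_1<\dots<y_m$ and $z_1<\dots<z_n$, and write $c_{ij}=c(y_i,z_j)$. If only the marginals are known, the sharp lower bound on $E\,c(Y,Z)$ comes from the problem

$$
\begin{array}{ll}
\min & \sum_{i,j}c_{ij}x_{ij}\\
\text{subject to} & \sum_j x_{ij}=a_i,\quad i=1,\dots,m\\
& \sum_i x_{ij}=b_j,\quad j=1,\dots,n\\
& x_{ij}\ge0 .
\end{array}\tag{1}
$$

If the covariance is also known, we add the constraint

$$\sum_{i,j}y_iz_jx_{ij}=e.\tag{2}$$

We clear denominators, so that the $a_i$ and $b_j$ are positive integers with equal sums and $e$ is an integer. Our hypotheses are unchanged when $c$ is replaced by $-c$, so upper bounds need no separate treatment.

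Hoffman (1963) showed that a greedy rule solves (1) in $O(m+n)$ steps when $c$ is a Monge array. Hou and Prékopa (2005) viewed the Monge property as a sign condition on the $(1,1)$-order divided differences. They then studied (1)–(2), and its three-dimensional analogue, under sign conditions of total order three. They found explicit dual feasible bases, which give bounds from few entries of $c$. These bounds are not sharp in general, and to reach the sharp ones they run the dual method on the whole array. Their work leaves a natural question: does higher-order convexity, like the Monge property, make the sharp bound available at roughly the cost of reading the marginals?

We show that for polynomially bounded data it does, at every order. Let $U$ bound the costs, the marginals and the support points, and let the support points be integers.

First, suppose that the $(k,l)$-order divided differences of $c$ have one sign for a single fixed pair $k,l\ge1$. For integer costs we solve (1) exactly in $O((m+n)U^\varepsilon)$ operations, for any fixed $\varepsilon>0$ (Theorem 4.1).

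Secondly, we obtain the same bound for (1)–(2) when, in addition, $(k,l)\neq(1,1)$ (Theorem 5.1). The excluded orders give no saving at all (Theorem 5.2).

Thirdly, for $d$ variables under such a condition on one pair of them, we determine the exponent of the number of entries needed for inverse polynomial accuracy (Theorems 6.1 and 6.2).

The rest of Section 1 fixes terminology and reviews earlier work. Section 2 contains the structure theorem on which everything depends, and Section 3 turns it into an algorithm for approximating reduced costs. Sections 4 and 5 treat two variables and Section 6 treats $d$ variables. Examples are given in Section 7.

### 1.1 Arrays of Type $(k,l)$

We identify rows and columns with their support points. The divided difference of $f$ at distinct points is

$$[y_0,\dots,y_k;f]=\sum_{a=0}^k\frac{f(y_a)}{\prod_{b\ne a}(y_a-y_b)}.\tag{3}$$

A function on a finite set has *type $l$* if its $l$th order divided differences are all nonnegative or all nonpositive. The $(k,l)$-order divided differences of an array are obtained by applying (3) to $k+1$ rows and then to $l+1$ columns. The array has *type $(k,l)$* if these are all nonnegative or all nonpositive. Equivalently, the array or its negative is $(k,l)$-order convex (Popoviciu 1944, Prékopa 1998).

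The type is preserved by passing to a subarray, by multiplying by a constant, and by increasing affine changes of the coordinates. Transposition exchanges $k$ and $l$. If $k,l\ge1$, we may add any array $u(y)+v(z)$. If moreover $(k,l)\ne(1,1)$, we may also add any multiple of $yz$.

If $L$ is the polynomial of degree less than $l$ that interpolates $f$ at $z_1,\dots,z_l$, then at any other point $z$

$$f(z)-L(z)=[z_1,\dots,z_l,z;f]\prod_{b=1}^l(z-z_b).\tag{4}$$

A *rectangle* is a product $A\times B$ of nonempty sets of rows and columns, not necessarily consecutive. Its *size* is $|A|+|B|$. To *cut* a set of at least two points into $t$ *parts*, we rescale its convex hull to $[0,1]$ and divide $[0,1]$ into $t$ disjoint intervals of length $1/t$.

### 1.2 Earlier Results

Monge arrays are surveyed by Burkard et al. (1996), and Bein et al. (1995) extended Hoffman's theorem to $d$ dimensions. Special algorithms are known for costs on a circle and for concave costs on a line (Aggarwal et al. 1995, Delon et al. 2010, 2012).

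A sign condition of order $(1,2)$ gives an explicit optimum in martingale transport (Beiglböck and Juillet 2016, Bäuerle and Schmithals 2019). There, however, the whole regression function is prescribed. For uniform marginals some particular cubic costs have been solved explicitly (Rockel 2026), while general costs are treated as assignment problems (Hofer and Iacò 2014).

For arrays of general type $(k,l)$, the best published bound known to us for (1) with polynomially bounded data is $(mn)^{1+o(1)}$. It holds for all arrays (Chen et al. 2022). For unstructured $d$-dimensional arrays, Augustino et al. (2026) prove query lower bounds of nearly $n^d$.

Our proof borrows several ideas. Bounding a function through the sign in (4) is the basis of the discrete moment problem (Prékopa 1990). Separating rows that meet many blocks from rows that meet few is in the spirit of Marcus and Tardos (2004). Replacing a rectangle of arcs by one node is due to Feder and Motwani (1995). Repeatedly solving a coarse version of a residual problem is familiar from cost scaling (Gabow and Tarjan 1989) and from Sherman (2017).

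### 1.3 The Model of Computation

An *operation* is the reading of one entry, an arithmetic operation or a comparison. The type of the array is a promise and is not checked. Implied constants depend only on $k,l,\varepsilon$ and, in Section 6, on $d$. We write $N=m+n$.

Apart from elementary linear programming, we use one outside result.

**Theorem 1.1.** *(van den Brand et al. 2023) Let a network have $F$ arcs, with integer demands, capacities and costs of absolute value at most $W$. An integral minimum cost flow can be computed deterministically in time $F^{1+o(1)}\log^2W$.*

## 2 The Small Entries of a Nonnegative Array

Throughout this section $k,l\ge1$. We begin with two consequences of (3) and (4).

**Lemma 2.1.** *Let $f$ have type $l$ on $B\subset[0,1]$, let $[0,1]$ be divided into $t$ equal parts, and let $\zeta\ge0$. Call a part balanced if it contains a point of $B$ with $f\le\zeta$ and a point of $B$ with $f\ge-\zeta$. If $z\in B$ and there are at least $2l$ balanced parts on each side of the part containing $z$, then $|f(z)|\le lt^l\zeta$.*

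*Proof.* Replacing $f$ by $-f$ if necessary, assume that its divided differences of order $l$ are nonnegative. Select $l$ pairwise nonadjacent balanced parts to the left of $z$ and one balanced part to the right.

If we take one node from each left part, (4) gives $f(z)\ge L(z)$. If we replace one left part by the right part, it gives $f(z)\le L(z)$. In both cases $L(z)=\sum_b\ell_b(z)f(z_b)$, where the Lagrange coefficients satisfy $|\ell_b(z)|\le t^{l-1}$.

The sign of $\ell_b(z)$ depends only on the parts, not on the nodes chosen in them. Since the parts are balanced, we can choose the nodes so that every term is at least $-t^{l-1}\zeta$ in the first case, and at most $t^{l-1}\zeta$ in the second. □

**Lemma 2.2.** *Let $r$ have type $(k,l)$ on $R\times B$, where $R\subset[0,1]$. Let $y,y'\in R$ satisfy $|y-y'|\le h$, where $2kht\le1$. Suppose that the rows $p_1,\dots,p_{k-1}\in R$ are at distance at least $1/t$ from one another and from $y$ and $y'$, and that $|r|\le M$ on these $k-1$ rows. Then there are a number $\kappa\in(0,2]$ with $|\kappa-1|\le2kht$ and a function $f$ of type $l$ such that*

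$$|r(y,z)-\kappa r(y',z)-f(z)|\le kht^kM,\qquad z\in B.$$

*Proof.* The case $y=y'$ is trivial. Otherwise let $\omega(y)=\prod_a(y-p_a)$, and put

$$\kappa=\frac{\omega(y)}{\omega(y')},\qquad f(z)=\omega(y)(y-y')\,[p_1,\dots,p_{k-1},y,y';r(\cdot,z)].$$

The function $f$ has type $l$. By (3) it equals $r(y,z)-\kappa r(y',z)$ plus $k-1$ terms, each at most $ht^kM$ in absolute value. Finally, $\kappa$ is a product of $k-1$ factors in $[1-ht,1+ht]$. Hence $\kappa>0$ and $|\kappa-1|\le\exp(kht)-1\le2kht$. □

Now let $r\ge0$ and $\eta>0$, and call a cell *low* if $r\le\eta$ there. Suppose that the column set $B$ has been cut into $t$ parts. The *trace* of a row is the set of parts in which it has a low cell with column in $B$. A low cell $(y,z)$ is *inner* if the trace of $y$ contains at least $2l$ parts on each side of the part of $z$. Otherwise it is *outer*. Each row has outer cells in at most $4l$ parts.

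**Lemma 2.3.** *In the setting of Lemma 2.2, suppose that $r\ge0$, that $y$ and $y'$ have the same trace, and that $(y',z)$ is inner. Then*

$$r(y,z)\le\max(K_0\eta,\gamma M),\qquad\text{where } K_0=8lt^l,\quad\gamma=4klt^{k+l}h.\tag{5}$$

*Proof.* The function $r(y,\cdot)-\kappa r(y',\cdot)$ is at most $\eta$ where row $y$ is low, and at least $-2\eta$ where row $y'$ is low. Hence every part of the common trace is balanced for $f$, with $\zeta=2\eta+kht^kM$. By Lemmas 2.1 and 2.2,

$$r(y,z)\le 2\eta+kht^kM+lt^l\zeta\le2lt^l\zeta=\tfrac12(K_0\eta+\gamma M).\qquad\square$$

Thus a few well separated rows that are small on $B$ produce new rows that are much smaller on a portion of $B$. The next proof iterates this observation. The fraction of columns lost in one iteration does not depend on $h$, whereas the gain $\gamma$ is proportional to $h$. The cost of locating rows to precision $h$ is paid only once.

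**Theorem 2.1.** *For every $k,l\ge1$ and $0<\delta\le1$ there is a constant $K\ge1$ with the following property. Let $r$ have type $(k,l)$ on a finite set $R\times C\subset[0,1]^2$, with $0\le r\le1$, and let $0<\eta<1$. Call a rectangle $A\times B$ reduced if*

$$\operatorname{diam}A\le\eta,\quad\text{or}\quad\operatorname{diam}B\le\eta,\quad\text{or}\quad r\le K\eta\ \text{ on }A\times B.$$

*Then for any positive weights $w$ on the rows and columns, and any nonempty set $\mathcal Z$ of low cells, some reduced rectangle satisfies*

$$\frac{|\mathcal Z\cap(A\times B)|}{w(A)+w(B)}\ge\frac{\eta^\delta}{K}\cdot\frac{|\mathcal Z|}{w(R)+w(C)}.\tag{6}$$

*Proof.* Choose an integer $S$, then an integer $t$, and then $h$ with $1/(ht)$ an integer, so that

$$S\ge3k/\delta,\qquad t^{\delta/3}\ge2^{S+6}Sl,\qquad\gamma^{-\delta/3}\ge2^{S+tk}.\tag{7}$$

Here $\gamma$ is as in (5). In particular $\gamma<1$ and $2kht\le1$.

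Scale the weights so that $w(R)+w(C)=|\mathcal Z|/2$. Let $\nu_z(A)$ be the number of cells of $\mathcal Z$ in $A\times\{z\}$. Put $\nu(z)=\nu_z(R)$ and $\nu(B)=\sum_{z\in B}\nu(z)$. Let $B_0$ be the set of columns with $\nu(z)\ge w(z)$. The other columns contain at most $w(C)$ cells of $\mathcal Z$, so $\nu(B_0)\ge|\mathcal Z|/2\ge w(R)$.

For nonempty $B\subset B_0$ define

$$\beta(A,B)=\min_{z\in B}\frac{\nu_z(A)}{\nu(z)},\qquad\rho(A,B)=\frac{w(A)}{\nu(B)}.$$

The left side of (6) is at least $\beta/(1+\rho)$, and the right side is $2\eta^\delta/K$. We start from $(R,B_0)$, where $\beta=1$ and $\rho\le1$, and shrink the sets in three stages. The quantities $\beta$ stay positive throughout. Diameters are always compared with $\eta$ in the original scale.

*Stage 1: finding separated groups of rows.* If $\operatorname{diam}A\le\eta$, we have a reduced rectangle and stop. Otherwise cut $A$ into $t$ parts. Call $z\in B$ *concentrated* if some part holds at least the fraction $1/(4S)$ of $\nu_z(A)$.

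Suppose first that the concentrated columns carry at least half of $\nu(B)$. Assign each of them to such a part. This gives pairs $(A',B')$ whose row sets are disjoint and whose values $\nu(B')$ add up to at least $\nu(B)/2$. One of these pairs has

$$\rho(A',B')\le2\rho(A,B),\qquad\beta(A',B')\ge\beta(A,B)/(4S).$$

Pass to it and repeat Stage 1. We call this a *row step*. It divides $\operatorname{diam}A$ by at least $t$.

In the opposite case, consider a column $z$ that is not concentrated. The parts holding at least the fraction $1/(2t)$ of $\nu_z(A)$ together hold at least half of it, so there are more than $2S$ of them. Select $S$ of these that are pairwise nonadjacent. Divide every part into *pieces* of length $h$. In each selected part, some piece holds at least the fraction $h/2$ of $\nu_z(A)$.

There are at most $h^{-S}$ possible lists of $S$ pieces. Hence one list serves a set of columns carrying at least $h^S\nu(B)/2$. Replace $B$ by this set, and let $A_1,\dots,A_S$ be the sets of rows of $A$ in these pieces. In passing to any of the pairs $(A_s,B)$, the value of $\beta$ is divided by at most $2/h$, and $\rho$ is multiplied by at most $2h^{-S}$.

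From now on we keep the row scale of this last cut. In that scale each piece has length $h$, and different selected pieces are at distance at least $1/t$.

*Stage 2: making $k$ rows small.* Along with $A_1,\dots,A_S$ and $B$, we maintain $k$ *anchor* rows lying in $k$ different selected pieces. We also maintain a number $M$ such that $r(p,z)\le M$ for every anchor $p$ and every $z\in B$. Initially we take one row from each of $A_1,\dots,A_k$, and $M=1$. At least $k-1$ anchors lie outside any given piece. Thus the hypotheses of Lemma 2.2 hold for any two rows of the same $A_s$.

The stage ends when $\operatorname{diam}B\le\eta$ or $M\le K_0\eta$. Until then, cut $B$ into $t$ parts and form the traces with respect to the current $B$. Say that $s$ is *inner for $z$* if at least half of the cells of $\mathcal Z$ in $A_s\times\{z\}$ are inner. There is a set $B'\subset B$ with $\nu(B')\ge2^{-S}\nu(B)$ on which the set $P$ of inner indices is the same. We distinguish two cases.

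*Case $|P|<k$.* For every part $J$ meeting $B'$, let $B_J=B'\cap J$. For $s\in P$ let $A_{s,J}=A_s$. For $s\notin P$ let $A_{s,J}$ consist of the rows of $A_s$ having an outer cell in $J$. Then $\beta(A_{s,J},B_J)\ge\beta(A_s,B)/2$ for every $s$.

Choose $J$ at random with probability $\nu(B_J)/\nu(B')$. A row has outer cells in at most $4l$ parts, so

$$E\,\rho(A_{s,J},B_J)=\frac{\sum_Jw(A_{s,J})}{\nu(B')}\le\begin{cases}2^St\,\rho(A_s,B),&s\in P,\\ 2^S4l\,\rho(A_s,B),&s\notin P.\end{cases}$$

By concavity of the logarithm, there is a $J$ for which the geometric mean of the $S$ values of $\rho$ grows by a factor of at most $2^{S+2}l\,t^{k/S}$. Pass to the sets $A_{s,J}$ and $B_J$, keeping the anchors. We call this a *column step*. It divides $\operatorname{diam}B$ by at least $t$.

*Case $|P|\ge k$.* Fix $k$ indices in $P$. For each such index $s$ and each $z\in B'$, choose an inner cell $(y_s(z),z)$ with $y_s(z)\in A_s$. The list of traces of these $k$ rows takes at most $2^{tk}$ values. It is therefore constant on a set $B''\subset B'$ with $\nu(B'')\ge2^{-tk}\nu(B')$.

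Fix $z_0\in B''$. Lemma 2.3, with $y=y_s(z_0)$ and $y'=y_s(z)$, gives

$$r(y_s(z_0),z)\le\max(K_0\eta,\gamma M),\qquad z\in B''.$$

Take the rows $y_s(z_0)$ as the new anchors, this bound as the new $M$, and $B''$ as the new $B$. The sets $A_s$ are unchanged. We call this an *anchor step*. No $\beta$ decreases, and each $\rho$ is multiplied by at most $2^{S+tk}$.

*Stage 3: finishing with one group.* Choose $s$ for which $\rho(A_s,B)$ is at most the geometric mean, and put $A=A_s$. Discard the other groups but keep the anchors.

If $\operatorname{diam}B\le\eta$, stop. Otherwise $M\le K_0\eta$, and we cut $B$ into $t$ parts again. If the columns for which $s$ is not inner carry at least half of $\nu(B)$, make a column step on these columns with the single set $A$. It multiplies $\rho$ by at most $8l$ and divides $\beta$ by at most 2. Then repeat this paragraph.

It remains to treat the case where the columns for which $s$ is inner carry at least half of $\nu(B)$. For each such column $z$, there is a trace such that the inner cells whose rows have this trace make up at least the fraction $2^{-t-1}$ of $\nu_z(A)$. One trace serves a set $B^*$ of columns with $\nu(B^*)\ge2^{-t-1}\nu(B)$. Let $A^*$ be the set of rows of $A$ with this trace.

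Every column of $B^*$ has an inner cell with its row in $A^*$. Lemma 2.3 therefore gives $r\le K_0\eta$ on $A^*\times B^*$. This rectangle is reduced if $K\ge K_0$. The last passage costs a factor of at most $2^{t+1}$ in each of $\beta$ and $\rho$.

Finally we add up the losses. There are at most $\Lambda=1+\log_t(1/\eta)$ row steps and at most $\Lambda$ column steps. There are at most $\Lambda'=1+\log_{1/\gamma}(1/\eta)$ anchor steps. All other losses occur once. Hence, for a constant $K_1$, the final rectangle satisfies

$$\frac{1+\rho}{\beta}\le K_1\left(2^{S+6}Sl\,t^{k/S}\right)^{\Lambda}\left(2^{S+tk}\right)^{\Lambda'}.$$

By (7), this is at most $K_1t^{2\delta\Lambda/3}\gamma^{-\delta\Lambda'/3}$, which is a constant multiple of $\eta^{-\delta}$. This proves (6) for a suitable $K$. □

The usual analysis of greedy covering (Chvátal 1979) now applies.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, $\mathcal Z$ can be covered by reduced rectangles whose weights $w(A)+w(B)$ add up to at most*

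$$K\eta^{-\delta}(1+\ln|\mathcal Z|)\,(w(R)+w(C)).$$

*Proof.* Apply Theorem 2.1 repeatedly to the uncovered cells. A rectangle that covers $g$ of the $g'$ remaining cells has weight at most $K\eta^{-\delta}(w(R)+w(C))\,g/g'$. The fractions $g/g'$ add up to at most $1+\frac12+\dots+\frac1{|\mathcal Z|}$. □

## 3 Approximating an Array from Few of Its Entries

The proof of Theorem 2.1 uses knowledge of all the low cells, which an algorithm does not have. We therefore apply it only to subarrays of constant size, which can be read completely.

**Theorem 3.1.** *For every $k,l\ge1$ and $\varepsilon>0$ there are a constant $\alpha\ge2$ and a deterministic algorithm with the following property. Let $\theta>0$ and $V\ge2$ be given. Let $r$ be an $m\times n$ array of type $(k,l)$ with $0\le r\le V\theta$, on integer supports of diameter at most $V$.*

*In $O(NV^\varepsilon)$ operations the algorithm covers all cells by rectangles of total size $O(NV^\varepsilon)$ and assigns a price to each rectangle. The prices are integer multiples of $\theta$ in $[0,V\theta]$. The least price $\tilde r_{ij}$ of a rectangle containing $(i,j)$ satisfies*

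$$0\le\tilde r_{ij}\le r_{ij}\le\alpha(\tilde r_{ij}+\theta).\tag{8}$$

*Proof.* We may assume $\varepsilon\le1$. Let $\delta=\varepsilon/7$ and take $K$ from Theorem 2.1. Let $T$ be a large integer, to be fixed below, and put

$$q=\max(k,l),\qquad\eta=\frac1{3KT},\qquad h=\frac{\eta}{14klT^{k+l}}.$$

First, for a given $\tau\ge\theta$, we cover all cells with $r\le\tau$ by rectangles on which $r\le\tau/\eta$.

A *box* is a triple $(A,B,M)$ with $r\le M$ on $A\times B$. We start with the whole array and $M=V\theta$. If $M\le\tau/\eta$, we output $A\times B$. If $A$ or $B$ is a single point, we read the box and output each cell with $r\le\tau$ separately. Any other box is replaced by smaller boxes, its *children*, as follows.

Divide $r$ by $M$, so that the cells to be covered have $r\le\eta$. Cut each of $A$ and $B$ into $T$ parts. On each axis, call the first $2q$ and the last $2q$ nonempty parts *border parts*. Each border part, together with the whole opposite side, forms a child. This gives at most $8q$ children.

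Call the remaining rows and columns *central*. If either of these sets is empty, there are no further children. Otherwise select one row or column in each border part.

Put two central rows into the same *class* if they have the same value of $\lfloor y/h\rfloor$ and the same values of $\lfloor r(y,z)/h\rfloor$ at the $4q$ selected columns. We claim that two rows $y,y'$ of one class differ by at most $\eta/2$ in every central column.

To see this, apply Lemma 2.2 with $t=T$ and $M=1$. For $p_1,\dots,p_{k-1}$ use the selected rows of the nonempty parts numbered $1,3,\dots,2k-3$. Taking the bound on $|\kappa-1|$ into account, we obtain $f$ of type $l$ with

$$|r(y,z)-r(y',z)-f(z)|\le3khT^k,\qquad z\in B.$$

Thus $|f|\le4khT^k$ at the selected columns. Lemma 2.1 now shows that in central columns

$$|r(y,z)-r(y',z)|\le7klT^{k+l}h=\eta/2,$$

as claimed. Classify the central columns in the symmetric way, and choose a representative of every class. Every central entry is then within $\eta$ of the entry at the corresponding representatives.

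There are at most $(1+1/h)^{4q+1}$ classes on each axis. Read the subarray of representatives, which has type $(k,l)$, and weight each representative by the size of its class. Apply Corollary 2.1, with $2\eta$ in place of $\eta$, to the cells of this subarray where $r\le2\eta$, if there are any. The subarray has bounded size, so exhaustive search finds the cover in $O(1)$ operations.

Now replace the representatives by their classes. The resulting rectangles cover all central cells with $r\le\eta$. In each of them, either one side has diameter at most $2\eta+2h\le1/T$, or $r\le2K\eta+\eta\le1/T$. These rectangles are the remaining children. In the last case the child receives the bound $M/T$ in the original units. All other children keep the bound $M$.

The ratio of the total size of the children to the size of the parent is at most

$$8q+K(2\eta)^{-\delta}\bigl(1+(8q+2)\ln(1+1/h)\bigr)=O(T^\delta\log T).$$

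Since $K$ does not depend on $T$, we can fix $T$ so that this bound is at most $T^{2\delta}$. The work spent on a box is then proportional to its size.

Along a branch of the recursion, the numbers $\operatorname{diam}A$, $\operatorname{diam}B$ and $M/\theta$, in the original units, never increase. They start at most $V$ and are at least 1 in every box that is subdivided. At each step one of them is divided by at least $T$. Hence the depth is at most $3(1+\log_TV)$, and the total size and work are $O(NV^{6\delta})$.

Secondly, carry out this construction for $\tau=2^j\theta$, where $j=0,\dots,\lceil\log_2V\rceil$. Give the rectangles of level 0 the price 0, and those of level $j\ge1$ the price $2^{j-1}\theta$. The last level covers all cells.

A cell covered at level 0 has $r\le\theta/\eta$. A cell first covered at level $j\ge1$ has $2^{j-1}\theta<r\le2^j\theta/\eta$. Thus (8) holds with $\alpha=2/\eta$. The total size and work are $O(NV^{6\delta}\log V)=O(NV^\varepsilon)$. □

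## 4 The Two-Dimensional Problem with Given Marginals

The reduced costs of a dual feasible solution of (1) form a nonnegative array of the same type as $c$. Theorem 3.1 therefore applies to them. The next lemma shows that so rough an approximation is enough.

Consider a feasible problem $\min\{\mathbf c^T\mathbf x:\mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge0\}$ in which the components of every feasible $\mathbf x$ add up to $\mu>0$. The *gap* of a dual feasible vector $\pi$ is the optimum value minus $\mathbf b^T\pi$. Given $\xi>0$, put $\theta=\xi/(2\alpha\mu)$. Starting from a dual feasible $\pi$, run the following procedure.

**Step 1.** Find $\tilde r$ satisfying (8) for $r=\mathbf c-\mathbf A^T\pi$.

**Step 2.** Solve the problem with cost $\tilde r$. Let $\tilde{\mathbf x}$ and $\tilde\pi$ be optimal primal and dual solutions, and let $\Delta$ be the optimum value.

**Step 3.** If $\Delta\le\theta\mu$, return $\tilde{\mathbf x}$. Otherwise replace $\pi$ by $\pi+\tilde\pi$ and go to Step 1.

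**Lemma 4.1.** *In this procedure $\pi$ stays dual feasible and its gap never increases. If the initial gap is $G_0$, the procedure stops after $O(\log(2+G_0/\xi))$ rounds, and then $\mathbf c^T\tilde{\mathbf x}\le\mathbf b^T\pi+\xi$.*

*Proof.* Let $G$ be the current gap. Since $\mathbf A^T\tilde\pi\le\tilde r\le r$, the vector $\pi+\tilde\pi$ is dual feasible. Its gap is $G-\Delta$, and $0\le\Delta\le G$. By (8),

$$G\le\mathbf c^T\tilde{\mathbf x}-\mathbf b^T\pi=r^T\tilde{\mathbf x}\le\alpha(\Delta+\theta\mu).$$

If we stop, the right side is at most $\xi$. If we continue, then $G\ge\Delta>\xi/(2\alpha)$ and $\Delta\ge G/(2\alpha)$. So in every round but the last, the gap exceeds $\xi/(2\alpha)$ and is multiplied by at most $1-1/(2\alpha)$. □

**Theorem 4.1.** *Fix $k,l\ge1$ and $\varepsilon>0$. In problem (1), let the support points and the marginals be integers of absolute value at most $U$, where $U\ge2$. Let $c$ be a real array of type $(k,l)$ with $|c|\le U$.*

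*For $0<\xi\le1$, a deterministic algorithm lists the nonzero components of an integral feasible solution within $\xi$ of the optimum in $O(N(U/\xi)^\varepsilon)$ operations. If $c$ is integral, it finds an optimal solution in $O(NU^\varepsilon)$ operations.*

*Proof.* The support points are distinct integers, so $N\le4U+2$. Also $\mu\le NU$. We run the procedure from $u_i=-U$, $v_j=0$, for which $G_0\le2U\mu$.

First we check that the reduced costs $r_{ij}=c_{ij}-u_i-v_j$ stay bounded. An integral optimal solution $x^*$ satisfies $\sum r_{ij}x^*_{ij}=G\le G_0$. The marginals are positive, so every row $i$ has an entry $r_{ij'}\le G_0$, and every column $j$ has an entry $r_{i'j}\le G_0$. Moreover,

$$r_{ij}+r_{i'j'}-r_{ij'}-r_{i'j}=c_{ij}+c_{i'j'}-c_{ij'}-c_{i'j}\le4U.$$

Thus $r\le2G_0+4U$, and Step 1 is carried out by Theorem 3.1 with $V=O((U/\xi)^{4})$.

Secondly we describe Step 2. Form a network with a node for each row, column and rectangle. For a rectangle $A\times B$ of price $p$, draw arcs of cost $p/\theta$ from the rows of $A$ to its node. Draw arcs of cost 0 from its node to the columns of $B$. The supplies are the $a_i$ and the demands are the $b_j$. The network has $O(NV^\varepsilon)$ arcs, and capacities $\mu$ impose no restriction.

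The cheapest path from row $i$ to column $j$ costs $\tilde r_{ij}/\theta$. Theorem 1.1 gives an integral optimal flow. Pairing inflow with outflow at each rectangle node, by the northwest corner rule, gives $\tilde{\mathbf x}$ in time linear in the number of arcs.

The dual solution comes from a second flow computation. Take the residual network, consisting of all arcs together with the reverses, at negated cost, of the arcs that carry flow. It has no negative cycle. Add a root joined to every node at cost 0, and let $D$ denote distance from the root.

Send one unit from the root to every node at minimum cost. Capacities equal to the number of nodes do not change the optimum value. Every arc used by an optimal flow satisfies $D(\text{head})=D(\text{tail})+\text{cost}$, and every node is reached from the root along used arcs. A graph search therefore yields $D$.

Put $\tilde u_i=-\theta D(i)$ and $\tilde v_j=\theta D(j)$. These numbers satisfy $\tilde u_i+\tilde v_j\le\tilde r_{ij}$. They are optimal because every arc used by the first flow is tight for $D$.

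Each round thus takes $(NV^\varepsilon)^{1+o(1)}\log^2(U/\xi)$ operations, and there are $O(\log(U/\xi))$ rounds. Since $N\le4U+2$, starting with a smaller $\varepsilon$ gives the stated bound. If $c$ is integral, take $\xi=1/2$. An integral solution within $1/2$ of the optimum is optimal. □

## 5 The Two-Dimensional Problem with Given Covariance

**Theorem 5.1.** *Make the assumptions of Theorem 4.1, and suppose that $(k,l)\ne(1,1)$. In $O(N(U/\xi)^\varepsilon)$ operations, a deterministic algorithm either shows that (1)–(2) is infeasible or finds a feasible solution within $\xi$ of the optimum. If $c$ is integral, it solves the problem exactly in $O(NU^\varepsilon)$ operations.*

*Proof.* Write $c(x)$ for the objective function and $Q(x)$ for the left side of (2). On the feasible set of (1), both are at most $H=NU^3$ in absolute value.

For $|\lambda|\le3H$, the array $c-\lambda yz$ has type $(k,l)$ and is bounded by a polynomial in $U$. Theorem 4.1 gives an integral solution $x^\lambda$ of (1) that minimizes $c(x)-\lambda Q(x)$ to within $\xi/3$.

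The solution $x^{3H}$ maximizes $Q$. Otherwise, by integrality, passing to a maximizer would improve $c-3HQ$ by at least $3H-2H>\xi/3$. Similarly $x^{-3H}$ minimizes $Q$. These two solutions decide feasibility.

In the feasible case, bisect the interval $[-3H,3H]$. Maintain endpoints $\lambda^-<\lambda^+$ whose solutions satisfy $Q(x^-)\le e\le Q(x^+)$. After $O(\log(U/\xi))$ steps we have $\lambda^+-\lambda^-\le\xi/(3H)$. Then both $x^-$ and $x^+$ minimize $c-\lambda^-Q$ to within $\xi$. So does their convex combination $x$ with $Q(x)=e$. Since $Q$ is constant on the feasible set of (1)–(2), this $x$ is within $\xi$ of the optimum.

Now let $c$ be integral. Then $c(x)$ is a fraction with denominator at most $2H$. So is the optimum value, because the image of the feasible set of (1) under $(Q,c)$ is a polygon with integer vertices. For $\xi=1/(8H^2)$ the two fractions must coincide. □

The restrictions on $(k,l)$ in the last two theorems are necessary.

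**Theorem 5.2.** *Let $kl=0$ in problem (1), or let $kl\le1$ in problem (1)–(2). Suppose that a deterministic algorithm finds the optimum value for all $n\times n$ arrays of type $(k,l)$. Then it reads all $n^2$ entries on some instance with polynomially bounded integer data.*

*Proof.* Take both supports equal to $\{1,\dots,n\}$, and choose the right hand sides so that $x_{ij}\equiv1$ is feasible. Let $c=y^kz^l$. In the cases listed, the objective function is constant on the feasible set.

All $(k,l)$-order divided differences of $c$ equal 1. By (3), lowering one entry by 1 changes each of them by at most 1, so the type is preserved. But this change lowers the optimum value by at least 1. Hence no entry can be left unread. □

The following table summarizes the worst case for $m=n$ and polynomially bounded integer data.

| Type of the cost array | Marginals only | Marginals and covariance |
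|---|---|---|
| $k=0$ or $l=0$ | all $n^2$ entries | all $n^2$ entries |
| $k=l=1$ | $O(n)$ operations (Hoffman) | all $n^2$ entries |
| $k,l\ge1$ and $k+l\ge3$ | $O(n^{1+\varepsilon})$ operations | $O(n^{1+\varepsilon})$ operations |

Table 5.1

## 6 The Multidimensional Problem

Fix $d\ge2$. Let $Y_1,\dots,Y_d$ take at most $n$ values each, and let $\mathcal E$ be any set of pairs of indices. We consider the problem

$$
\begin{array}{ll}
\min & E\,c(Y_1,\dots,Y_d)\\
\text{subject to} & Y_a\text{ has a given distribution},\quad a=1,\dots,d\\
& E(Y_aY_b)=e_{ab},\quad\{a,b\}\in\mathcal E.
\end{array}\tag{9}
$$

Here the total mass is 1, and the right hand sides need not be integers. A *section* of $c$ is the two-dimensional array obtained by fixing all coordinates but the first two. In this section we count entries read, not operations.

**Theorem 6.1.** *Fix $k,l\ge1$ and $\varepsilon>0$, with $(k,l)\ne(1,1)$ if $\{1,2\}\in\mathcal E$. Suppose that (9) is feasible, that the support points are integers in $[-U,U]$ with $U\ge2$, that $|c|\le U$, and that every section of $c$ has type $(k,l)$.*

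*For $0<\xi\le1$, a feasible distribution within $\xi$ of the optimum can be found by reading $O(n^{d-1}(U/\xi)^\varepsilon)$ entries of $c$ and solving $O(\log(U/\xi))$ linear programs with the constraints of (9) and known costs.*

*Proof.* We use Lemma 4.1 with $\mu=1$. Start with the multipliers $-U$ on the first marginal and 0 elsewhere, so that $G_0\le2U$. Only Step 1 reads entries. It needs care because the multipliers may become large.

The array $g=U-\mathbf A^T\pi$ is known, and $g-2U\le r\le g$. In particular $g\ge0$. Where $g>4U$, the choice $\tilde r=g/2$ satisfies (8).

For the other cells, fix a section. On it $g$ has the form $u(y)+v(z)+\lambda yz$, with $\lambda=0$ if $\{1,2\}\notin\mathcal E$. Hence $r$ has type $(k,l)$ on the section. After numbering the columns backwards if necessary, $g$ satisfies the Monge inequalities

$$g_{ij}+g_{i'j'}\le g_{ij'}+g_{i'j},\qquad i\le i',\ j\le j'.$$

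Delete the rows and columns that have no entry $g\le4U$. For a remaining row $i$, let $j_1$ and $j_2$ be its first and last columns with $g\le4U$. We claim that $g_{ij}\le8U$ for each remaining column $j$ between them. Choose $i'$ with $g_{i'j}\le4U$. If $i'\ge i$, then $g_{ij}\le g_{ij_2}+g_{i'j}$. If $i'<i$, then $g_{ij}\le g_{ij_1}+g_{i'j}$. This proves the claim.

Split each interval $[j_1,j_2]$ into $O(\log n)$ dyadic intervals of the remaining columns, and group the rows by dyadic interval. We obtain rectangles of total size $O(n\log n)$ that cover all cells with $g\le4U$. On these rectangles $r\le8U$. Theorem 3.1, with $V=8U/\theta$, gives $\tilde r$ on each of them.

There are at most $n^{d-2}$ sections and $O(\log(U/\xi))$ rounds. Since $n\le2U+1$, the logarithmic factors are absorbed by starting with a smaller $\varepsilon$. □

Every sign pattern in Section 5 of Hou and Prékopa (2005) satisfies the type hypothesis with $(k,l)=(1,2)$. For polynomially bounded $U/\xi$, the exponent $d-1$ is optimal, even under stronger convexity assumptions.

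**Theorem 6.2.** *Fix $d,s\ge2$ and $\mathcal E$. Suppose that a deterministic algorithm finds the optimum value of (9) with error less than $n^{1-d}/2$ whenever all divided differences of $c$ of total order $s$ are nonnegative. Then it reads at least $n^{d-1}/d$ entries on some instance with supports $\{1,\dots,n\}$ and polynomially bounded integer costs.*

*Proof.* Let $\sigma_0$ be the most frequent value of $y_1+\dots+y_d$ on $\{1,\dots,n\}^d$, and put $\sigma=y_1+\dots+y_d-\sigma_0$. The set $\{\sigma=0\}$ has between $n^{d-1}/d$ and $n^{d-1}$ cells. Prescribe the marginals and moments of the uniform distribution on this set, and take

$$c=\sigma^s+(dn)^s\sigma^2 .$$

This array is nonnegative and vanishes where $\sigma=0$, so the optimum value is 0.

Its divided differences of total order $s$ are at least 1. They remain nonnegative when one entry is lowered by 1. If that entry lies in $\{\sigma=0\}$, the optimum value becomes at most $-n^{1-d}$. So all these entries must be read. □

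## 7 Applications and Examples

### 7.1 Bounds for Entries That Have Not Been Read

Let $r$ be a nonnegative integer array of type $(k,l)$ with $k,l\ge1$, and let $U$ bound its entries and its integer support points. With $\theta=1/(2\alpha)$, inequality (8) and integrality give

$$\tilde r\le r\le2\alpha\tilde r .$$

Thus $O(NU^\varepsilon)$ adaptively chosen entries determine all $mn$ entries up to a constant factor. In particular, they determine exactly which entries are zero.

### 7.2 Sharp Bounds for Expectations

Let $g$ be smooth, and suppose that $\partial^{k+l}g/\partial y^k\partial z^l$ has one sign on a box containing the supports. By the mean value theorem for divided differences, the array

$$c(y,z)=g(y,z)+\sum_{a<k}y^a\varphi_a(z)+\sum_{b<l}z^b\psi_b(y)$$

has type $(k,l)$. The functions $\varphi_a$ and $\psi_b$ are arbitrary. Theorems 4.1 and 5.1 therefore cover costs that have no smoothness and no short algebraic description.

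Hou and Prékopa also bound $P(X\le X')$ for independent bivariate vectors, where the law of $X$ is known and only the marginals and covariance of $X'$ are given. The cost array is then the distribution function of $X$. On supports of consecutive integers, it has type $(k,l)$ whenever the probability function of $X$ has type $(k-1,l-1)$. For example, the type hypothesis of Theorem 5.1 holds if this probability function is increasing, decreasing, convex or concave in one fixed coordinate.

### 7.3 The Wasserstein Distance in the Plane

This example shows how much larger the class already is for $k=l=2$. Take distinct points $P_1,\dots,P_m$ and distinct points $P'_1,\dots,P'_n$ in the plane, with integer coordinates and masses bounded by $U$. Let $c_{ij}=|P_i-P'_j|^2$.

Put $D=2U+1$, $w=(1,D)$ and $w'=(-D,1)$. The integers $y_i=\langle P_i,w\rangle$ are distinct, and so are the integers $z_j=\langle P'_j,w'\rangle$. Moreover,

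$$(1+D^2)\langle P_i,P'_j\rangle=y_i\langle P'_j,w\rangle+z_j\langle P_i,w'\rangle .$$

Hence all $(2,2)$-order divided differences of $c$ with respect to these supports vanish. Theorem 4.1 gives the squared quadratic Wasserstein distance exactly in $O(NU^\varepsilon)$ operations.

For comparison, the exact planar matching algorithms reviewed by Lahn and Raghvendra (2021) have exponent at least $3/2$. The algorithm of Jacobs and Phillips (2026) for planar grids also has exponent $3/2$.

## 8 Conclusions

For polynomially bounded integer data, one sign condition of any fixed order $(k,l)$ with $k,l\ge1$ makes the transportation problem solvable in $O((m+n)^{1+\varepsilon})$ operations. The same is true with a prescribed covariance, except in the Monge case itself. Together with Theorem 5.2, this determines exactly which orders allow such a bound. In $d$ dimensions, the corresponding condition on one pair of variables saves almost a factor $n$ in the number of entries needed for inverse polynomial accuracy, and no larger power of $n$ can be saved.

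The constants in our proofs are very large, so the algorithms are not practical as they stand. We have not shown that $U^\varepsilon$ can be replaced by a power of $\log U$. For $d\ge3$, our upper bound concerns entries and additive accuracy, and it leaves exact solution and running time open.
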